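# A short proof of the consistency of covariance shrinkage for dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sancetta (2008) showed that the optimal weight for shrinking a large sample covariance matrix can be estimated from weakly dependent observations. We give a short, self-contained proof, using little more than the triangle and Cauchy–Schwarz inequalities. The kernels, bandwidths, targets and rates are those of the original theorem. One correction is unavoidable: the lower bounds on the optimal weights and the relative loss bound are false under the usual meaning of the hypothesis "nondegenerate". We give counterexamples, and prove these assertions under the form of nondegeneracy that the original proof uses.

*AMS subject classification:* 62H12; 62M10

*Keywords:* Long run variance; Sample covariance matrix; Shrinkage; Weak dependence

## 1. Introduction

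This paper is about estimating a covariance matrix whose dimension $N$ is not small compared with the length $T$ of the observed time series. A standard remedy for the noise in the sample covariance is to average it with a structured target. The best weight is unknown and has to be estimated.

Ledoit and Wolf [9] did this for independent observations. Sancetta [11, Theorem 1] allowed serial dependence and general targets by using a kernel estimator of long run variances. Later, Bartz and Müller [3] corrected the finite sample bias of that estimator, Steland and von Sachs [13] studied bilinear forms of the shrunk matrix, and Mies and Steland [10] applied Lemma 1 of [11] to structured targets. We know of no other proof of the theorem itself.

The proof in [11] has five lemmata and a separate argument for each of three conclusions. For its hardest step, consistency of the kernel estimator, it relies on cumulant bounds from Doukhan and Louhichi [6] and on results of Andrews [2] and Anderson [1]. Our aim is a proof with no such input, and it rests on two observations. First, the kernel is the sum of its own moving average and a remainder. The moving average is handled by the Cauchy–Schwarz inequality, and the remainder one lag at a time. Second, the three weights in the theorem are all close to one deterministic ratio, so they can be treated together.

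The ingredients have precedents. Lag by lag bounds are used for integrable kernels by Hansen [7] and Jansson [8]. Kernel estimators are written as products of filtered series by de Jong and Davidson [5] and Smith [12]. The Hilbert space view of shrinkage is that of [9]. Our splitting combines the first two devices to reach the kernels of [11], which are only square integrable.

The theorem cannot be proved exactly as printed if "nondegenerate" means "nonconstant". Its proof asserts, in the display after (16) in [11], that the squared error of the sample covariance is at least of order $N^2/T$ in probability. This does not follow from the other hypotheses, and the conclusions drawn from it can fail. We state it as Condition 5 and use it only for those conclusions. The two convergence statements for the weights need no such assumption.

Section 2 gives the statement and discusses its conditions. Section 3 contains the counterexamples. Section 4 contains the proof and does not depend on Section 3.

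Throughout, $\|A\|_2^2:=\sum_{i,j}A_{ij}^2$. We write $x\lesssim y$ if $x\le cy$ for all large $T$, and $x\asymp y$ if also $y\lesssim x$. Constants do not depend on $N$, $T$, coordinates, times or lags. Limits are taken as $T\to\infty$ with $N=N_T\to\infty$, and the law of the data may depend on $T$.

## 2. Estimation of the shrinkage weight

Let $Y_1,\dots,Y_T$ be centred random vectors in $\mathbb R^N$ with common covariance matrix $\Sigma$, and put $\hat\Sigma:=T^{-1}\sum_tY_tY_t'$. Let $\hat F$ be an estimated target, with mean $F$. Given a kernel $\kappa$ and a bandwidth $b$, set
$$
\hat\Gamma_{ij}(s):=\frac1T\sum_{t=1}^{T-s}(Y_{ti}Y_{tj}-\hat\Sigma_{ij})(Y_{t+s,i}Y_{t+s,j}-\hat\Sigma_{ij}),\qquad
\hat\Gamma^b_{ij}:=\hat\Gamma_{ij}(0)+2\sum_{s=1}^{T-1}\kappa(s/b)\hat\Gamma_{ij}(s),
$$
and
$$
V:=\mathbb E\|\hat\Sigma-\Sigma\|_2^2,\qquad \hat V:=\frac1T\sum_{i,j}\hat\Gamma^b_{ij},\qquad C:=\sum_{i,j}\operatorname{Cov}(\hat\Sigma_{ij},\hat F_{ij}).
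$$
The three weights of [11] are
$$
\alpha_0:=\frac{V}{\mathbb E\|F-\hat\Sigma\|_2^2}\wedge1,\qquad
\alpha_0':=\frac{V-C}{\mathbb E\|\hat F-\hat\Sigma\|_2^2}\wedge1,\qquad
\hat\alpha:=\frac{\hat V}{\|\hat F-\hat\Sigma\|_2^2},
\tag{2.1}
$$
with $\hat\alpha:=0$ if its denominator vanishes. The first two are the oracle weights for the targets $F$ and $\hat F$, and the third is computed from the data. We compare the estimators
$$
S_0:=\alpha_0F+(1-\alpha_0)\hat\Sigma,\qquad \hat S:=\hat\alpha\hat F+(1-\hat\alpha)\hat\Sigma .
$$

Conditions 1–4 are those of [11], with nondegeneracy moved from Condition 4 to Condition 5.

**Condition 1.** With $\epsilon:=N/T$, there are $\beta\in[0,2)$ and $\gamma>0$ such that

1. $\mathbb E(\hat F_{ij}-F_{ij})^2\lesssim T^{-1}$;
2. the random variable $\hat F_{ij}$ differs from the constant $F_{ij}$ for $O(N^\beta)$ pairs $(i,j)$;
3. $\|F-\Sigma\|_2^2\asymp N^\gamma$;
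4. $\epsilon^{1/2}N^{\beta-1/2}\vee\epsilon^{1/2}N^{(1+\gamma)/2}=o(N^\gamma)$.

**Condition 2.** For some $a>3$, whenever $1\le u,v\le4$, $r\ge1$ and $s_1\le\dots\le s_u<s_u+r\le t_1\le\dots\le t_v$,
$$
|\operatorname{Cov}(Y_{s_1i_1}\cdots Y_{s_ui_u},\,Y_{t_1j_1}\cdots Y_{t_vj_v})|\lesssim r^{-a}.
$$

**Condition 3.** On $(0,\infty)$, the kernel is nonnegative, nonincreasing, right continuous and square integrable, with $\kappa(0+)=1$. The bandwidth satisfies $b\to\infty$ and $b=o(T^{1/2})$.

**Condition 4.** The moments up to order eight are stationary, and $\mathbb EY_{ti}^8\lesssim1$.

**Condition 5.** The sampling error is nondegenerate, in the sense that
$$
\lim_{\delta\downarrow0}\limsup_{T\to\infty}\mathbb P\big(\|\hat\Sigma-\Sigma\|_2^2\le\delta\epsilon N\big)=0.
$$

Put $\rho:=\epsilon N^{1-\gamma}$. Condition 1(4) implies $\rho\to0$.

**Theorem 1.** *Suppose that Conditions 1–4 hold. Then*

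1. *$\rho^{-1}(\hat\alpha-\alpha_0)=o_p(1)$, and $\alpha_0=O(\rho)=o(1)$;*
2. *$\rho^{-1}(\alpha_0'-\alpha_0)=o(1)$, and each of $\alpha_0\asymp\rho$ and $\alpha_0'\asymp\rho$ is equivalent to $V\gtrsim\epsilon N$;*
3. *$\|\hat S-S_0\|_2=o_p\big((\rho\epsilon N)^{1/2}\big)$.*

*If Condition 5 also holds, then $\alpha_0\asymp\alpha_0'\asymp\rho$ and*
$$
\|\hat S-\Sigma\|_2=\|S_0-\Sigma\|_2\,\big\{1+o_p(\rho^{1/2})\big\}.
\tag{2.2}
$$

### 2.1. Remarks on Theorem 1

Since $\rho^{1/2}=\epsilon^{1/2}N^{(1-\gamma)/2}$, relation (2.2) is part (3) of Theorem 1 in [11]. Every conclusion of that theorem therefore appears above with its original rate. Our part (3) is an absolute version of (2.2), which holds for degenerate data too.

### 2.2. Remarks on the conditions

#### 2.2.1. Conditions 1–4

Uniformity of the constants and $N\to\infty$ are both used in [11], in (7) and Lemma 5 respectively. Here $N\to\infty$ is needed only for the statements about $\alpha_0'$. The kernel is called positive and decreasing in [11]. Both words are meant in the weak sense, as the Bartlett kernel is used there.

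Our proof needs only $a>1$ in Condition 2, and only $\rho\to0$ from Condition 1(4). It also stays within $u,v\le4$. The usual cumulant argument separates one product $Y_{ti}Y_{tj}$ from three others, which would call for $(u,v)=(2,6)$.

#### 2.2.2. Condition 5

Condition 5 concerns the sample covariance alone, and involves neither the target nor the kernel. Here are two ways to check it.

**Proposition 1.** *Under Conditions 2 and 4, each of the following implies Condition 5:*

*(a) $\lim_{\delta\downarrow0}\limsup_T\max_{i,j}\mathbb P(T^{1/2}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\delta)=0$;*

*(b) $\liminf N/T>1$, and the eigenvalues of $\Sigma$ are at least some fixed $c>0$.*

Case (a) holds whenever the entries of $T^{1/2}(\hat\Sigma-\Sigma)$ are asymptotically normal, uniformly in $(i,j)$, with variances bounded away from zero. Case (b) needs no limit theorem.

## 3. Counterexamples

Both examples have the form
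$$
Y_{ti}:=\xi_t(2+\eta_t)^{1/2},\qquad 1\le i\le N,
$$
where $|\eta_t|\le1$, $\mathbb E\eta_t=0$, and the $\xi_t$ are independent fair signs, independent of $(\eta_t)$. Take $\hat F=F=I_N$ and $b=\lfloor T^{1/4}\rfloor$. Then $D:=\|F-\Sigma\|_2^2=4N^2-3N$, so Condition 1 holds with $\beta=0$, $\gamma=2$ and $\rho=1/T$.

Let $H:=\sum_{t=1}^T\eta_t$, and drop the indices $i,j$, on which nothing depends. Then $V=N^2\mathbb EH^2/T^2$ and $\alpha_0=V/(D+V)$. On the event $\{H=0\}$ we have $\hat\Sigma=\Sigma$, and hence
$$
\frac{\|\hat S-\Sigma\|_2}{\|S_0-\Sigma\|_2}=\frac{|\hat\alpha|}{\alpha_0}=\Big(1+\frac VD\Big)\frac{T|\hat\Gamma^b|}{\mathbb EH^2}.
\tag{3.1}
$$

**Example 1** (Condition 5 cannot be omitted). Let $\eta_t:=U_t-U_{t-1}$, where the $U_t$ are independent and uniform on $\{0,1\}$, and let $\kappa(x)=(1-x)\vee0$. The data are bounded, strictly stationary and 1-dependent, so Conditions 1–4 hold. Each $Y_{ti}$ has variance $2$ and each $Y_{ti}Y_{tj}$ has variance $1/2$.

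However, $H=U_T-U_0$, so $\mathbb EH^2=1/2$ and $\alpha_0=\alpha_0'\asymp T^{-2}=o(\rho)$. Moreover, on the event $\{H=0\}$, which has probability $1/2$, the Bartlett estimator is $(bT)^{-1}$ times the sum of all squared moving sums of length $b$ of $\eta_1,\dots,\eta_T$ padded with zeros. Thus
$$
\hat\Gamma^b\ge\frac1{bT}\sum_{t=0}^{T-b}(U_{t+b}-U_t)^2=\frac{1+o_p(1)}{2b}.
$$
The ratio (3.1) diverges in probability on this event, and (2.2) fails.

**Example 2** ($V\asymp\epsilon N$ does not suffice for (2.2)). We use the standard construction of four-wise independent signs by matching moments of their sum; compare [4]. Restrict to $T=12n^2+8n+2$, and put $M:=6n+2$, so that $M^2=3T-2$. Let $H$ take each of the values $\pm M$ with probability $T/(2M^2)$, and be zero otherwise. Then $\mathbb P(H=0)\to2/3$. Given $H$, choose $(\eta_t)$ uniformly among the sign sequences with sum $H$.

This law is symmetric and exchangeable, and $\mathbb EH^2=T$ and $\mathbb EH^4=3T^2-2T$, as for independent signs. Hence every product of one to four distinct $\eta_t$ has mean zero, so any four of them are independent. Because of the $\xi_t$, a product of coordinates of the data has mean zero unless each time occurs an even number of times. All moments of the data up to order eight are therefore those of an iid sequence. So Conditions 2 and 4 hold, and $V=\epsilon N$.

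Let $\kappa(x)=1_{\{x<1\}}$, and suppose that (2.2) holds for both bandwidths $b$ and $b+1$. Both kernel estimators tend to one in probability by Lemma 2 below. By (3.1), both must then be $1+o_p(T^{-1/2})$ on $\{H=0\}$. Subtracting gives $\hat\Gamma(b)=o_p(T^{-1/2})$ on that event.

Now list the $\eta_t$ by residue classes of $t$ modulo $b$, each class in increasing order of $t$, and let $L$ be the number of runs in the list. The products of neighbours sum to $T+1-2L$. On $\{H=0\}$, this differs from $T\hat\Gamma(b)$ by at most $b-1$. Given $H=0$, the list is a uniform arrangement of $T/2$ signs of each kind, for which $(2L-T)/T^{1/2}$ is asymptotically standard normal (Wald and Wolfowitz [14]). This is a contradiction.

## 4. Asymptotics for the shrinkage weights

**Notation 1.** Fix $i,j$ and suppress them. For $1\le t\le T$, let
$$
X_t:=Y_{ti}Y_{tj}-\Sigma_{ij},\qquad Z_t:=X_t-\bar X,
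$$
where $\bar X:=T^{-1}\sum_{t=1}^TX_t$. Set $X_t=Z_t=0$ for all other $t$. Sums over times and lags run over $\mathbb Z$ unless limits are shown. For $s\in\mathbb Z$, put
$$
\hat\Gamma(s):=\frac1T\sum_tZ_tZ_{t+s},\qquad G(s):=\frac1T\sum_tX_tX_{t+s},\qquad g(s):=\mathbb EG(s).
$$
With $k_0:=1$ and $k_s:=\kappa(|s|/b)$ for $s\ne0$, we have
$$
\hat\Gamma^b=\sum_sk_s\hat\Gamma(s),\qquad T\operatorname{Var}(\hat\Sigma_{ij})=\sum_sg(s).
$$

Let $\theta_r:=K(1+r)^{-a}$ for a large constant $K$. Conditions 2 and 4 give
$$
|\mathbb EX_sX_t|\le\theta_{|t-s|},\qquad
|\operatorname{Cov}(X_{t_1}X_{t_2},X_{t_3}X_{t_4})|\le\theta_{t_3-t_2}\quad(t_1\le t_2\le t_3\le t_4).
\tag{4.1}
$$
Indeed, up to an additive constant, $X_t$ and $X_sX_t$ are combinations, with bounded coefficients, of products of at most four coordinates. Condition 2 covers positive gaps, and the eighth moments cover gap zero.

For any real numbers $c_t$, it follows that
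$$
\mathbb E\Big(\sum_tc_tX_t\Big)^2\lesssim\sum_tc_t^2,\qquad
\mathbb E\Big(\sum_tc_tZ_t\Big)^2\lesssim\sum_tc_t^2.
\tag{4.2}
$$
The first bound uses $2|c_sc_t|\le c_s^2+c_t^2$ and $\sum_r\theta_r<\infty$. The second follows from the first, because centring the data is the same as centring $c_1,\dots,c_T$, which cannot increase their sum of squares.

We first treat a single lag.

**Lemma 1.** *Under Conditions 2 and 4, $\mathbb E|\hat\Gamma(s)-g(s)|\lesssim T^{-1/2}$, uniformly in $i,j,s$.*

**Proof.** By symmetry, take $s\ge0$. For $h\ge0$,
$$
|\operatorname{Cov}(X_tX_{t+s},X_{t+h}X_{t+h+s})|\le\theta_{|h-s|}+2\theta_h^2.
$$
If $h\ge s$, this follows at once from (4.1). If $h<s$, the covariance equals
$$
\operatorname{Cov}(X_tX_{t+h},X_{t+s}X_{t+s+h})+\mathbb E(X_tX_{t+h})\,\mathbb E(X_{t+s}X_{t+s+h})-\mathbb E(X_tX_{t+s})\,\mathbb E(X_{t+h}X_{t+h+s}),
$$
whose terms are bounded in absolute value by $\theta_{s-h}$, $\theta_h^2$ and $\theta_s^2\le\theta_h^2$. Summing over $1\le t\le T$ and $h\ge0$ gives $\operatorname{Var}G(s)\lesssim T^{-1}$.

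Next, write $Z_tZ_{t+s}-X_tX_{t+s}=(Z_t-X_t)Z_{t+s}+X_t(Z_{t+s}-X_{t+s})$. Since $\sum_tZ_t^2\le\sum_tX_t^2$, the Cauchy–Schwarz inequality gives
$$
|\hat\Gamma(s)-G(s)|\le2|\bar X|\,G(0)^{1/2}.
$$
The right side has mean at most $2(\theta_0\,\mathbb E\bar X^2)^{1/2}\lesssim T^{-1/2}$, by (4.2). □

The next lemma adds up the lags.

**Lemma 2.** *Under Conditions 2–4, $\max_{i,j}\mathbb E\big|\hat\Gamma^b_{ij}-T\operatorname{Var}(\hat\Sigma_{ij})\big|\to0$.*

**Proof.** Let $m:=\lceil(bT)^{1/3}\rceil$, so that $b=o(m)$ and $m=o(T^{1/2})$. Define the moving average
$$
w_s:=\frac1m\sum_{l=1}^mk_{s+l}.
$$
As $\kappa$ is monotone, $\sum_sk_s^2\le1+2b\int_0^\infty\kappa^2\lesssim b$ and $\sum_s|k_{s+1}-k_s|\le2$. These two bounds give, respectively,
$$
0\le w_s\lesssim(b/m)^{1/2},\qquad\sum_s|k_s-w_s|\le2m.
\tag{4.3}
$$
Decompose the error as
$$
\hat\Gamma^b-\sum_sg(s)=\sum_sw_s\hat\Gamma(s)+\sum_s(k_s-w_s)\big(\hat\Gamma(s)-g(s)\big)+\sum_s(k_s-w_s-1)g(s)=:\mathrm I+\mathrm{II}+\mathrm{III}.
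$$

*Term I.* Since $T^{-1}\sum_tZ_{t+l}Z_{t+s}=\hat\Gamma(s-l)$,
$$
\mathrm I=\frac1T\sum_t\Big(\frac1m\sum_{l=1}^mZ_{t+l}\Big)\Big(\sum_sk_sZ_{t+s}\Big).
$$
At most $T+m$ values of $t$ contribute. By (4.2), the two factors have second moments $O(1/m)$ and $O(b)$. Hence $\mathbb E|\mathrm I|\lesssim(b/m)^{1/2}\to0$.

*Term II.* Lemma 1 and (4.3) give $\mathbb E|\mathrm{II}|\lesssim mT^{-1/2}\to0$.

*Term III.* By (4.1), $|\mathrm{III}|\le\sum_s|k_s-w_s-1|\,\theta_{|s|}$. The coefficients are at most $2$, and each tends to zero by (4.3) and $\kappa(0+)=1$. The sum tends to zero by dominated convergence.

None of these bounds depends on $i,j$. □

**Proof of Theorem 1.** Put $D:=\|F-\Sigma\|_2^2$ and $W:=\mathbb E\|\hat F-F\|_2^2$. By (4.2) and Condition 1,
$$
V\lesssim N^2/T=\epsilon N,\qquad W\lesssim N^\beta/T=o(\epsilon N),\qquad\epsilon N/D\asymp\rho\to0.
$$

*Parts (1) and (2).* The numerators in (2.1) are all close to $V$. Indeed, Lemma 2 gives $\hat V=V+o_p(\epsilon N)$, and $|C|\le(VW)^{1/2}=o(\epsilon N)$.

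The denominators are all close to $D$. For $A=F$ and for $A=\hat F$, the triangle inequality gives
$$
\mathbb E\big(\|A-\hat\Sigma\|_2-D^{1/2}\big)^2\le2(V+W)=o(D).
$$
So $\|A-\hat\Sigma\|_2/D^{1/2}\to1$ in $L_2$. Its square therefore tends to one in probability, and the mean of its square tends to one.

Since $V/D=O(\rho)\to0$, the truncations in (2.1) are eventually inactive, and
$$
\alpha_0=\frac VD+o(\rho),\qquad\alpha_0'=\frac VD+o(\rho),\qquad\hat\alpha=\frac VD+o_p(\rho).
$$
As $V/D\asymp\rho\,V/(\epsilon N)$, parts (1) and (2) follow.

*Part (3).* We have
$$
\hat S-S_0=(\hat\alpha-\alpha_0)(\hat F-\hat\Sigma)+\alpha_0(\hat F-F).
$$
The two terms have norms $o_p(\rho)\,O_p(D^{1/2})$ and $O(\rho)\,o_p(D^{1/2})$. This proves part (3), because $\rho D^{1/2}\asymp(\rho\epsilon N)^{1/2}$.

*The last assertion.* Under Condition 5, there is $\delta>0$ such that $\|\hat\Sigma-\Sigma\|_2^2>\delta\epsilon N$ with probability at least $1/2$ for all large $T$. Hence $V\gtrsim\epsilon N$, and $\alpha_0\asymp\alpha_0'\asymp\rho$. Moreover,
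$$
\|S_0-\Sigma\|_2\ge\|\hat\Sigma-\Sigma\|_2-\alpha_0\|F-\hat\Sigma\|_2=\|\hat\Sigma-\Sigma\|_2-o_p\big((\epsilon N)^{1/2}\big).
$$
So $\|S_0-\Sigma\|_2/(\epsilon N)^{1/2}$ is bounded away from zero in probability. By the triangle inequality and part (3),
$$
\left|\frac{\|\hat S-\Sigma\|_2}{\|S_0-\Sigma\|_2}-1\right|\le\frac{\|\hat S-S_0\|_2}{\|S_0-\Sigma\|_2}=o_p(\rho^{1/2}),
$$
which is (2.2). □

It remains to verify the two criteria of Section 2.2.2.

**Proof of Proposition 1.** (a) If $\|\hat\Sigma-\Sigma\|_2^2\le\delta^2\epsilon N/2$, then at least half of the entries satisfy $T^{1/2}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\delta$. By Markov's inequality, this has probability at most twice the maximum in (a).

(b) Let $P$ be the orthogonal projection onto the span of $Y_1,\dots,Y_T$. Then $P\hat\Sigma=\hat\Sigma$ and $P$ has rank at most $T$, so
$$
T^{1/2}\|\hat\Sigma-\Sigma\|_2\ge\operatorname{Trace}\big(P(\hat\Sigma-\Sigma)\big)=\operatorname{Trace}(\hat\Sigma-\Sigma)+\operatorname{Trace}\big((I_N-P)\Sigma\big).
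$$
The first term on the right is $O_p(NT^{-1/2})$ by (4.2). The second is at least $c(N-T)\gtrsim N$. Thus $\|\hat\Sigma-\Sigma\|_2^2$ exceeds a fixed positive multiple of $\epsilon N$ with probability tending to one. □

## References

[1] T.W. Anderson, The Statistical Analysis of Time Series, Wiley, New York, 1971.

[2] D.W.K. Andrews, Heteroskedasticity and autocorrelation consistent covariance matrix estimation, Econometrica 59 (1991) 817–858.

[3] D. Bartz, K.-R. Müller, Covariance shrinkage for autocorrelated data, Advances in Neural Information Processing Systems 27 (2014).

[4] I. Benjamini, O. Gurel-Gurevich, R. Peled, On K-wise independent distributions and Boolean functions, arXiv:1201.3261, 2012.

[5] R.M. de Jong, J. Davidson, Consistency of kernel estimators of heteroscedastic and autocorrelated covariance matrices, Econometrica 68 (2000) 407–423.

[6] P. Doukhan, S. Louhichi, A new weak dependence condition and applications to moment inequalities, Stochastic Process. Appl. 84 (1999) 313–342.

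[7] B.E. Hansen, Consistent covariance matrix estimation for dependent heterogeneous processes, Econometrica 60 (1992) 967–972.

[8] M. Jansson, Consistent covariance matrix estimation for linear processes, Econometric Theory 18 (2002) 1449–1459.

[9] O. Ledoit, M. Wolf, A well-conditioned estimator for large-dimensional covariance matrices, J. Multivariate Anal. 88 (2004) 365–411.

[10] F. Mies, A. Steland, Projection inference for high-dimensional covariance matrices with structured shrinkage targets, arXiv:2211.02368, 2022.

[11] A. Sancetta, Sample covariance shrinkage for high dimensional dependent data, J. Multivariate Anal. 99 (2008) 949–967.

[12] R.J. Smith, Automatic positive semidefinite HAC covariance matrix and GMM estimation, Econometric Theory 21 (2005) 158–170.

[13] A. Steland, R. von Sachs, Asymptotics for high-dimensional covariance matrices and quadratic forms with applications to the trace functional and shrinkage, arXiv:1711.01835, 2017.

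[14] A. Wald, J. Wolfowitz, On a test whether two samples are from the same population, Ann. Math. Statist. 11 (1940) 147–162.
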